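\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\vt}{\vartheta}
\newcommand{\DT}{\Delta T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\al}[1]{{\footnotesize\sf #1}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{{\bf #1}\par #2}}\end{center}}

\title{The Price of Accuracy Beyond the Noise Level:\\ The Arbitrary-Order Nonconvex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately approximate minimizers of a nonconvex function of $n$
variables can be found with $e^k$ evaluations, when values and derivatives carry
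bounded deterministic noise. The derivatives of degree one to $p$ are Lipschitz
continuous, their noise levels are nondecreasing with the degree, all noise
levels are known, $n$ exceeds a constant, and only evaluations are counted. For
randomized algorithms and every optimality order $q\le p$ (with ordered
tolerances if $q=2$ and equal ones if $q\ge3$), we give an explicit accuracy,
depending only on the noise levels and on $k/n$, which is reached with $e^k$
times polynomially many evaluations. No algorithm using $e^k$ evaluations
improves on it by more than a constant factor, or a factor $\log n$ in one
second-order regime. For first-order optimality from noisy values and gradients,
we also find the deterministic counterpart, up to a factor $\log n$ in the
exponent of the budget. The advantage of randomization is then a power of the
dimension, which disappears when $k$ reaches about $n^{1/p}$.
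\end{abstract}

\section{Introduction}

How close to a minimizer can one get when a function and its derivatives are
noisy, and how many evaluations does this take? Bellavia, Gurioli, Morini and
Toint \cite{BGMT} studied this question for a trust-region method derived from
\cite{CGT}. If $\vt_f$ and $\vt_d$ are the noise levels in the values and in the
derivatives, their method finds a $q$-th order $\epsilon$-approximate minimizer
in $\calO(\epsilon^{-(q+1)})$ evaluations when
\begin{equation}\label{bgmt}
\epsilon\gtrsim\max\big[\vt_f^{1/(q+1)},\,\vt_d^{1/q}\big],
\end{equation}
and may stop early otherwise. Guarantees of the same kind for orders one and two
are given in \cite{CBS,SN}, and \cite{BCS} surveys the area. For $q=2$, Li and
Wright \cite{LW} reach $\epsilon$ of order $\vt_d$ without function values, by
giving negative curvature steps a random sign. Lower bounds for zero-respecting
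methods with biased stochastic derivatives appear in \cite{SB}.

These results do not say where noise stops \emph{every} algorithm in a given
dimension. A method can spend extra evaluations to reconstruct a poor derivative
from better data of other degrees, so the answer must involve all noise levels,
the dimension $n$ and the budget. The closest work is that of Jin, Liu, Ge and
Jordan \cite{JLGJ}, on second-order points with tolerances
$(\epsilon,\sqrt\epsilon)$. When only values are available, they show that the
largest tolerable noise is of order $\epsilon^{3/2}/n$, up to logarithms, for a
polynomial budget, and of order $\epsilon^{3/2}$ for an unlimited one. They also
give an algorithm for noisy gradients. Related thresholds are found in \cite{GZL}
for quantum algorithms, in \cite{RL} for convex problems and in \cite{Log} for
highly smooth ones. Our aim is to cover every optimality order, simultaneous
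noise in all derivatives, and the budgets between these two extremes.

\vspace*{2mm}\noindent{\bf Contributions.}
We assume that the derivatives of degree one to $p\ge q$ are Lipschitz
continuous, that the noise is a fixed function of the point, and that its levels
are known and, for derivatives, nondecreasing with the degree. Tolerances are
ordered if $q=2$ and equal if $q\ge3$, and $n$ exceeds a constant.
\begin{itemize}
\item We define explicit \emph{resolutions} $\tau_j(k)$ and show that they
  determine which tolerances a randomized algorithm can reach with a budget
  $e^k$ (Theorem~\ref{th:main}). The upper and lower bounds differ by a
  polynomial factor in the budget and by a constant factor in the tolerances
  ($\log n$ in one second-order regime). For instance, if $p=q=1$ and
  $\sqrt{\vt_f}\ll\epsilon\ll\vt_d$, the complexity is
  $\exp(\Theta(n\vt_f^2/\epsilon^4))$ up to polynomial factors.
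\item In the setting of \cite{BGMT}, we deduce that a complexity independent of
  $n$ is possible precisely down to $\epsilon$ of order $\vt_d$ for $q\le2$ and
  $\vt_d^{1/q}$ for $q\ge3$, whatever $\vt_f$ may be.
\item For first-order optimality from noisy values and gradients, we determine
  the corresponding accuracy for deterministic algorithms, up to a factor
  $\log n$ in the exponent of the budget (Theorem~\ref{th:det}). It meets the
  randomized accuracy at $k\approx n^{1/p}$.
\end{itemize}
As in \cite{BGMT}, arithmetic work is not counted. Our algorithms solve
subproblems of exponential size, and serve to locate the limits of what is
possible.

\vspace*{2mm}\noindent{\bf Outline.}
Section~\ref{s:set} describes the problem and defines the resolutions.
Section~\ref{s:alg} presents a randomized algorithm and Section~\ref{s:low} the
matching lower bounds. Deterministic algorithms are treated in
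Section~\ref{s:det}, and Section~\ref{s:con} concludes.

\vspace*{2mm}\noindent{\bf Basic notations.}
The Euclidean norm is $\|\cdot\|$. For a symmetric tensor $S$ of order $j$,
$\|S\|=\max_{\|v\|=1}|S[v]^j|$, which is also its multilinear norm. The letters
$c$ and $C$ denote positive constants that depend only on $p$ and may change from
line to line. We fix a $1/(2p+2)$-net $\calV$ of the unit sphere of $\R^n$ with
$|\calV|\le(4p+5)^n$. Since $|S[v]^j-S[v']^j|\le j\|S\|\,\|v-v'\|$ for unit
vectors,
\begin{equation}\label{net}
\|S\|\le2\max_{v\in\calV}|S[v]^j|\qquad(j\le p+1).
\end{equation}

\section{High-Order Optimality and the Resolution of Noisy Derivatives}\label{s:set}

We consider the minimization of $f:\R^n\to\R$, fix integers $1\le q\le p$, and
assume that

\vspace*{1mm}\noindent{\bf AS.1:} $f$ is $p$ times continuously differentiable;

\vspace*{1mm}\noindent{\bf AS.2:} $\nabla^jf$ is Lipschitz continuous with
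constant one for $j=1,\dots,p$;

\vspace*{1mm}\noindent{\bf AS.3:} $f(0)-\inf f\le1$.

\vspace*{1mm}\noindent
The unit constants can be obtained by scaling $f$. We denote this class by
$\calF_p$. An \emph{evaluation} at $x$ returns symmetric tensors
$\overline{\nabla^\ell f}(x)$ for $\ell=0,\dots,p$, for which we assume that

\vspace*{1mm}\noindent{\bf AS.4:} they are Borel functions of $x$ with
$\|\overline{\nabla^\ell f}(x)-\nabla^\ell f(x)\|\le\vt_\ell$, where the levels
$\vt_0\ge0$ and $0\le\vt_1\le\dots\le\vt_p\le1$ are known.

\vspace*{1mm}\noindent
The setting of \cite{BGMT}, with the best available accuracy always requested, is
$p=q$, $\vt_0=\vt_f$ and $\vt_1=\dots=\vt_p=\vt_d$. For $\ell\ge2$, the level
$\vt_\ell=1$ models a missing derivative, because the zero tensor is then an
admissible answer. Accordingly, we set $\vt_{p+1}=1$ and
$\overline{\nabla^{p+1}f}=0$.

Following \cite{BGMT,CGT}, let
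\[
\DT_{f,j}(x,d)=-\sum_{i=1}^j\frac1{i!}\nabla^if(x)[d]^i,\qquad
\phi_{f,j}^\delta(x)=\max_{\|d\|\le\delta}\DT_{f,j}(x,d).
\]
Given tolerances $\epsilon_j\in(0,1]$, a point $x$ is a $q$-th order approximate
minimizer with radius $\delta\in(0,1]$ if
\begin{equation}\label{opt}
\phi_{f,j}^\delta(x)\le\epsilon_j\,\delta^j/j!\qquad(j=1,\dots,q).
\end{equation}
We will use the elementary relations
\begin{equation}\label{low}
\phi_{f,1}^\delta(x)=\delta\|\nabla f(x)\|,\qquad
\tfrac12\lambda_-\delta^2\le\phi_{f,2}^\delta(x)\le\delta\|\nabla f(x)\|+\tfrac12\lambda_-\delta^2,
\end{equation}
where $\lambda_-=\max\big[0,-\lambda_{\min}[\nabla^2f(x)]\big]$. An algorithm
\emph{succeeds with $N$ evaluations} if, for every $f\in\calF_p$ and all data
satisfying AS.4, it uses at most $N$ evaluations and returns, with probability at
least $2/3$, a pair $(x,\delta)$ satisfying \eqref{opt}. It is free to choose
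$\delta$. Our last assumption is that

\vspace*{1mm}\noindent{\bf AS.5:} $\epsilon_1\le\epsilon_2$ if $q=2$, and
$\epsilon_1=\dots=\epsilon_q=\epsilon$ if $q\ge3$.

\vspace*{1mm}\noindent
The analysis compares two numbers for each degree $j$. The first is the
\emph{required accuracy}
\begin{equation}\label{eta}
\eta_j=\epsilon_j\ \text{ if }q\le2,\qquad\eta_j=\epsilon^{q+1-j}\ \text{ if }q\ge3.
\end{equation}
The second depends on a budget exponent $k\in\{1,\dots,n\}$. We always write
$\kappa=\sqrt{k/n}$, and define the \emph{resolution}
\begin{equation}\label{tau}
\tau_j=\tau_j(k)=\min\Big[\vt_j,\ \min_{0\le\ell<j<m\le p+1}
\big(\kappa^{\ell-j}\vt_\ell\big)^{\frac{m-j}{m-\ell}}\,\vt_m^{\frac{j-\ell}{m-\ell}}\Big].
\end{equation}
For $\kappa=1$, the terms in \eqref{tau} are those of the Landau--Kolmogorov
inequalities. The next lemma attaches a length scale to this definition.

\begin{lemma}\label{l:rho}
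Let $1\le j\le p$, $0<\eta\le\vt_j$ and
$\rho=\rho_j(\eta)=\max_{j<m\le p+1}(\eta/\vt_m)^{1/(m-j)}$. Then
$\eta^{1/(p+1-j)}\le\rho\le1$. Moreover,
\begin{itemize}
\item[(i)] if $\eta=\tau_j$, then $\eta(\kappa\rho)^{j-\ell}\le\vt_\ell$ for all
  $\ell\le j$, and $\eta\rho^{j-m}\le\vt_m$ for all $m\ge j$;
\item[(ii)] if $\tau_j\le\eta<\vt_j$, there are $\ell<j<m$ with
  $\vt_\ell\le\eta(\kappa\rho)^{j-\ell}$ and $\vt_m=\eta\rho^{j-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_m=(\eta/\vt_m)^{1/(m-j)}$, so that $\rho=\max_mr_m$. The bounds on $\rho$
follow from $\vt_m\ge\vt_j\ge\eta$ and $\vt_{p+1}=1$. Substituting
$\vt_m=\eta r_m^{j-m}$ shows that the $(\ell,m)$ term of \eqref{tau} compares with
$\eta$ as $\vt_\ell$ compares with $\eta(\kappa r_m)^{j-\ell}$. In case (i) all
terms are at least $\eta$, which gives the claim. In case (ii) some term is at
most $\eta$. We keep its index $\ell$ and choose $m$ such that $r_m=\rho$.
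\end{proof}

\section{A Trust-Region Algorithm with Recovered Derivatives}\label{s:alg}

\subsection{Recovering a derivative}

We first show how to compute $\nabla^jf(x)$ with error of order $\tau_j$. The idea
is to take finite differences, along a direction $v$, of a Gaussian average of
$f$. One sample serves all directions, because a shifted Gaussian is a
reweighted Gaussian. Such reweighting is used in parallel convex optimization
\cite{BJLLS,Resque}. Here we allow shifts of order $\sqrt k$ standard deviations,
at the price of a factor $e^k$ in the variance, and control the heavy tails by
medians of means (see \cite{LM}).

For integers $0\le a<b\le p+1$, there are weights $w_i$ and a bounded kernel $K$,
depending only on $(a,b)$, such that
\begin{equation}\label{peano}
\psi^{(a)}(0)=\sum_{i=1}^bw_i\psi(i)+\int_0^bK(s)\psi^{(b)}(s)\,ds
\end{equation}
whenever $\psi^{(b-1)}$ is locally Lipschitz. Indeed, choose weights that are exact
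for polynomials of degree less than $b$, and use Taylor's formula with integral
remainder.

Fix $\ell<j<m$, a unit vector $v$, a vector $z$, a length $h>0$ and a function
$g$ with Lipschitz $p$-th derivative. We apply \eqref{peano} with $(a,b)=(0,m-j)$
to $s\mapsto\nabla^jg(sz)[v]^j$, and then with $(a,b)=(j-\ell,m-\ell)$ to each
$t\mapsto\nabla^\ell g(iz+thv)[v]^\ell$. Marking the second formula by primes, we
obtain
\begin{multline}\label{ident}
\nabla^jg(0)[v]^j=\int_0^{m-j}K(s)\nabla^mg(sz)[v]^j[z]^{m-j}ds
+\sum_{i=1}^{m-j}w_i\,h^{\ell-j}\sum_{t=1}^{m-\ell}w'_t\nabla^\ell g(iz+thv)[v]^\ell\\
+\sum_{i=1}^{m-j}w_i\,h^{m-j}\int_0^{m-\ell}K'(t)\nabla^mg(iz+thv)[v]^m\,dt .
\end{multline}
If $m=p+1$, the integrands stand for almost-everywhere derivatives along the
lines concerned. Now let $z\sim N(0,\sigma^2I)$, let $s$ be independent and uniform
on $[0,m-j]$, and put
$W_\lambda=\exp\big(\lambda h\ip vz/\sigma^2-\lambda^2h^2/(2\sigma^2)\big)$. Our
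estimator is
\begin{multline}\label{Y}
Y(v)=(m-j)K(s)\overline{\nabla^mg}(sz)[v]^j[z]^{m-j}
+\sum_{i=1}^{m-j}w_i\,h^{\ell-j}\,\overline{\nabla^\ell g}(iz)[v]^\ell\sum_{t=1}^{m-\ell}w'_tW_{t/i}\\
+\sum_{i=1}^{m-j}w_i\,h^{m-j}\,\overline{\nabla^mg}(iz)[v]^m\int_0^{m-\ell}K'(t)W_{t/i}\,dt .
\end{multline}
It needs at most $p+1$ evaluations, at points that do not depend on $v$.

\algo{Algorithm 3.1: $D=$ \al{RECOVER}$(x,j,\eta,\alpha)$}{
\begin{description}
\item[Step 1:] Evaluate at $x$. If $\vt_j\le\eta$, return
  $D=\overline{\nabla^jf}(x)$.
\item[Step 2:] Take $\ell,m,\rho$ from Lemma~\ref{l:rho}(ii). Set
  $\sigma=\rho/\sqrt n$, $h=\kappa\rho/(2p+2)$ and
  $g(d)=f(x+d)-\sum_{i=0}^p\overline{\nabla^if}(x)[d]^i/i!$. Draw
  $B=\lceil8\log(|\calV|/\alpha)\rceil$ groups of
  $\lceil C_Me^kn^p\eta^{-2p-2}\rceil$ independent samples $(z,s)$, where $C_M$ is
  a large constant.
\item[Step 3:] For $v\in\calV$, let $y(v)$ be the median of the $B$ group averages
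  of $Y(v)$. Find a symmetric tensor $S$ minimizing
  $\max_{v\in\calV}|S[v]^j-y(v)|$, and return $D=\overline{\nabla^jf}(x)+S$.
\end{description}}

\begin{lemma}\label{l:rec}
Suppose that AS.1, AS.2 and AS.4 hold, that $\eta\in(0,1]$ satisfies
$\eta\ge\tau_j(k)$, and that $\alpha\in(0,\frac12]$. Then \al{RECOVER} uses at most
$Ce^k(n/\eta^2)^{p+1}\log(1/\alpha)$ evaluations, and
$\|D-\nabla^jf(x)\|\le C_R\eta$ with probability at least $1-\alpha$, where
$C_R\ge1$ depends only on $p$.
\end{lemma}

\begin{proof}
The evaluation count is immediate, and we may assume that $\eta<\vt_j$. The
function $g$ can be evaluated with the same noise levels as $f$, and $\nabla^pg$
has Lipschitz constant one. For any Borel function $\Xi$ of polynomial growth,
the formula for the Gaussian density gives
\[
\E[\Xi(iz)W_{t/i}]=\E[\Xi(iz+thv)].
\]
Hence $\E Y(v)$ is the expectation of the right-hand side of \eqref{ident}, with
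noisy derivatives in place of exact ones. Since $\E\|z\|^{m-j}\le C\rho^{m-j}$ and
$h\le\rho$, Lemma~\ref{l:rho}(ii) yields
\begin{equation}\label{bias}
|\E Y(v)-\nabla^jg(0)[v]^j|\le C\big(\vt_\ell h^{\ell-j}+\vt_m\rho^{m-j}\big)\le C\eta .
\end{equation}

We next bound the variance. For $\ell\le i\le p$ we have
$\|\nabla^ig(0)\|\le\vt_i\le1$ (if $i=\ell=0$, use Lemma~\ref{l:rho}(ii)). Thus
$\|\overline{\nabla^ig}(d)\|\le C(1+\|d\|)^{p+1}$. For $0\le\lambda\le p+1$ we have
$\lambda h/\sigma\le\sqrt k/2$, so that
$\E W_\lambda^4=\exp(6\lambda^2h^2/\sigma^2)\le e^{2k}$. The Cauchy--Schwarz
inequality and the bounds $\rho\le1$ and $h\ge c\eta/\sqrt n$ now give
\[
\E Y(v)^2\le Ch^{-2p}e^k\le Ce^kn^p\eta^{-2p}.
\]
If $C_M$ is large enough, Chebyshev's inequality shows that each group average is
within $\eta$ of $\E Y(v)$ with probability at least $3/4$. By Hoeffding's
inequality, the median is within $\eta$ with probability at least
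$1-e^{-B/8}\ge1-\alpha/|\calV|$. With probability at least $1-\alpha$ we therefore
have, by \eqref{bias}, that $|y(v)-\nabla^jg(0)[v]^j|\le C\eta$ for all
$v\in\calV$. The same bound holds for the minimizer $S$, and \eqref{net} gives
$\|S-\nabla^jg(0)\|\le C\eta$.
\end{proof}

\subsection{The complete algorithm and its evaluation complexity}

Because the Lipschitz constants are known, the radius can be kept fixed and no
acceptance test is needed. For $q\ge3$ the step is the optimality displacement of
\cite{BGMT,CGT}. For $q=2$ we use a random sign, as in \cite{LW}.

\algo{Algorithm 3.2: The \al{TR$q$R} algorithm}{
\begin{description}
\item[Step 0: Initialization.] If $q\le2$, set $\delta=1$, $\zeta_j=\epsilon_j/16$
  and $\Delta=\min_{j\le q}\epsilon_j^{j+1}/512$. If $q\ge3$, set
  $\delta=\epsilon/(12\,q!)$, $\zeta_j=\delta^{q+1-j}$ and
  $\Delta=\epsilon\delta^q/(4\,q!)$. Set $x=0$ and $J=\lceil6/\Delta\rceil$.
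\item[Step 1: Recovery.] Compute $D_j=$ \al{RECOVER}$(x,j,\zeta_j/C_R,1/(6qJ))$
  for $j=1,\dots,q$.
\item[Step 2: Step computation.] For $q\le2$: if $\|D_1\|>\epsilon_1/8$, set
  $d=-\frac{\epsilon_1}{16}D_1/\|D_1\|$. Otherwise, if $q=2$ and $D_2$ has a unit
  eigenvector $v$ with eigenvalue below $-\epsilon_2/4$, set
  $d=\pm\frac{\epsilon_2}4v$ with a uniformly random sign.\\
  For $q\ge3$: seek $j\le q$ and $d$ with $\|d\|\le\delta$ and
  $-\sum_{i=1}^jD_i[d]^i/i!>\epsilon\delta^j/(2\,j!)$.\\
  If no step is defined, return $(x,\delta)$.
\item[Step 3: Update.] Replace $x$ by $x+d$. Return $(x,\delta)$ if $J$ steps have
  been taken, and go to Step~1 otherwise.
\end{description}}

\begin{lemma}\label{l:up}
Suppose that AS.1--AS.5 hold. There are $c$ and $C$ such that, if
$\tau_j(k)\le c\eta_j$ for all $j\le q$, then \al{TR$q$R} succeeds with
$Ce^k(n/\epsilon_1)^C$ evaluations. If $\vt_j\le c\eta_j$ for all $j\le q$, it
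succeeds with $C\epsilon_1^{-(q+1)}$ evaluations.
\end{lemma}

\begin{proof}
Choose $c$ so that $c\eta_j\le\zeta_j/C_R$. Then Lemma~\ref{l:rec} applies. The
counts follow from $J\le C\epsilon_1^{-(q+1)}$ and, for the second one, from
Step~1 of \al{RECOVER}. Call an iteration \emph{accurate} if
$\|D_j-\nabla^jf(x)\|\le\zeta_j$ for all $j$. We claim that an accurate iteration
either stops in Step~2 at a point satisfying \eqref{opt}, or decreases $f$ by at
least $\Delta$ on average over the sign.

Let $q\le2$. A gradient step decreases $f$ by at least
$\frac12(\epsilon_1/16)^2$. For a curvature step,
$\nabla^2f(x)[v]^2\le-\frac3{16}\epsilon_2$, and the average decrease is at least
\[
\tfrac3{32}\epsilon_2(\epsilon_2/4)^2-\tfrac16(\epsilon_2/4)^3\ge\epsilon_2^3/512.
\]
If there is no step, then $\|\nabla f(x)\|\le\frac3{16}\epsilon_1$ and, for $q=2$,
$\lambda_-\le\frac5{16}\epsilon_2$. Then \eqref{low} and AS.5 give \eqref{opt}.

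Let $q\ge3$. On the ball of radius $\delta$, the computed decrement of degree $j$
differs from $\DT_{f,j}(x,d)$ by at most $2\delta^{q+1}\le2\delta^{j+1}$. By AS.2,
$\DT_{f,j}(x,d)$ differs from $f(x)-f(x+d)$ by at most $\delta^{j+1}$. Since
$3\delta^{j+1}\le\epsilon\delta^j/(4\,j!)$, a step decreases $f$ by at least
$\epsilon\delta^j/(4\,j!)\ge\Delta$, and the absence of a step implies
\eqref{opt}. This proves the claim.

Let $\nu\le J$ be the number of steps taken before the first inaccurate iteration
or termination. Summing the expected decreases and using AS.3 gives
$\Delta\,\E\nu\le1$, so $\nu=J$ has probability at most $1/6$. An inaccurate
iteration occurs with probability at most $1/6$. Outside these two events, the
output satisfies \eqref{opt}.
\end{proof}

\section{Lower Bounds for All Algorithms}\label{s:low}

From now on $n\ge n_0$, where $n_0\ge4$ is a large constant depending only on $p$.

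\subsection{Hiding a monomial in the noise}

Write $x=(y,z)\in\R^{n-2}\times\R^2$ and define
\[
f_0(x)=c_0\big(\beta(\|y\|)+\gamma(\|z\|)\big),
\]
where $\beta(r)=r^{p+1}$ on $[0,1]$ and $\gamma(r)=(r^2-1)^2$ on $[0,2]$. Both are
continued smoothly with slope at least one, and are affine for $r\ge3$. We choose
$c_0\le\frac12$, depending only on $p$, so that $\nabla f_0,\dots,\nabla^pf_0$ have
Lipschitz constant at most $\frac12$. For $\|y\|<1$,
\begin{equation}\label{bowl}
\|\nabla_yf_0(x)\|=c_0(p+1)\|y\|^p,\qquad
\|\nabla_y^if_0(x)\|\le C\|y\|^{p+1-i}\quad(1\le i\le p).
\end{equation}
The circular valley in $z$ prevents the use of a large radius when $q\ge3$.

\begin{lemma}\label{l:rad}
Let $q\ge3$ and $\epsilon<c_0$, and let $f-f_0$ depend only on $y$. If $(x,\delta)$
satisfies \eqref{opt} for $f$, then $\delta\le\epsilon/(6c_0)$.
\end{lemma}

\begin{proof}
The first-order condition gives $\|z\|<2$. For $\|z\|\le\frac12$ the Hessian in $z$
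is at most $-c_0I$, which the second-order condition excludes by \eqref{low}. Thus
$\delta\le2\|z\|$, and there is $d\in\R^2$ with $\|d\|=\delta$ and
$\|z+d\|=\|z\|$. The quartic $(\|\cdot\|^2-1)^2$ takes the same value at $z$ and
$z+d$, and its fourth-degree Taylor term is $\|d\|^4$. Hence
$c_0\delta^4=\DT_{f,3}(x,(0,d))\le\epsilon\delta^3/6$.
\end{proof}

We now perturb $f_0$ along a random direction which concentration of measure
keeps out of sight, a device used in \cite{JLGJ,RL}. The ratio $\sqrt{k/n}$ is
familiar from oracle lower bounds in convex geometry \cite{BF}. Fix $j\le q$ with
$\tau_j>0$, and a smooth function $\chi$ equal to one on $[0,1]$ and to zero on
$[2,\infty)$. For a unit vector $u\in\R^{n-2}$, let
\begin{equation}\label{gu}
g_u(x)=a\,\ip uy^j\chi(\|y\|/\rho),\qquad a=c_1\tau_j,\qquad\rho=\rho_j(\tau_j).
\end{equation}
By Leibniz' rule, $\|\nabla^mg_u\|\le Ca\rho^{j-m}$ everywhere for $m\le p+1$. At
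points where
\begin{equation}\label{band}
|\ip uy|\le4\kappa\|y\|,
\end{equation}
it gives the better bound
\[
\|\nabla^\ell g_u(x)\|\le Ca\sum_{i=0}^\ell(\kappa\rho)^{j-i}\rho^{i-\ell}
\le Ca(\kappa\rho)^{j-\ell}\qquad(\ell\le j).
\]
By Lemma~\ref{l:rho}(i), we can therefore fix $c_1$, depending only on $p$, so that
$f_0\pm g_u\in\calF_p$ and so that \eqref{band} implies
$\|\nabla^\ell g_u(x)\|\le\vt_\ell$ for all $\ell\le p$.

We call the index $j$ \emph{exceptional} if $j=q=2$ and
$\epsilon_1>\epsilon_2^{p/(p-1)}$.

\begin{lemma}\label{l:pair}
There is $C_1$ such that, if $j$ is not exceptional and $\tau_j\ge C_1\eta_j$, no
pair $(x,\delta)$ satisfies \eqref{opt} for both $f_0+g_u$ and $f_0-g_u$.
\end{lemma}

\begin{proof}
Such a pair would satisfy
\begin{equation}\label{both}
\DT_{f_0,i}(x,d)+|\DT_{g_u,i}(x,d)|\le\epsilon_i\delta^i/i!
\qquad(i\le q,\ \|d\|\le\delta).
\end{equation}
Since $\tau_j\le1$, taking $C_1$ large ensures that $\epsilon_1<c_0$. Put
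$r=\|y\|$. The case $i=1$ of \eqref{both} gives $\|\nabla f_0(x)\|\le\epsilon_1$, so
$r<1$ and $c_0r^p\le\epsilon_1$. Recall also that
$\rho^p\ge\tau_j^{p/(p+1-j)}$.

Suppose that $q\le2$. Then $\epsilon_1\le(\tau_j/C_1)^{p/(p+1-j)}$, so $r<\rho$ for
large $C_1$, and $g_u=a\ip uy^j$ near $x$. If $j=1$, the two gradients differ by
$2a>2\epsilon_1$ in norm, a contradiction. If $j=2$, \eqref{bowl} shows that the
curvature of $f_0-g_u$ along $(u,0)$ is at most
$Cr^{p-1}-2a\le C\epsilon_2-2a<-\epsilon_2$, which contradicts \eqref{low}.

Suppose now that $q\ge3$. Lemma~\ref{l:rad} gives $\delta\le C\epsilon$, whence
$\delta^p\le C\epsilon\delta^{q-1}$. If $r/\delta$ exceeds a suitable constant,
then \eqref{bowl} shows that $d=(-\delta y/r,0)$ has
$\DT_{f_0,q}(x,d)\ge c_0r^p\delta$. By \eqref{both}, we have in all cases
\begin{equation}\label{rp}
\max[r,\delta]^p\le C\epsilon\delta^{q-1}\le C\epsilon^q=C\eta_j^{q/(q+1-j)}.
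\end{equation}
Since $\rho^p\ge\tau_j^{p/(p+1-j)}\ge\tau_j^{q/(q+1-j)}$, we again have $r<\rho$ for
large $C_1$. Take $d=(su,0)$ with $|s|\le\delta$. By \eqref{bowl} and \eqref{rp},
$|\DT_{f_0,q}(x,d)|\le C\epsilon\delta^q$. Then \eqref{both} gives
$|\DT_{g_u,q}(x,d)|\le C\epsilon\delta^q$. This last decrement is a polynomial of
degree $j$ in $s$ with leading coefficient $-a$, so its largest modulus on
$[-\delta,\delta]$ is at least $2^{1-j}a\delta^j$. Hence
$a\le C\epsilon\delta^{q-j}\le C\eta_j$, which is false for large $C_1$.
\end{proof}

\begin{lemma}\label{l:exp}
Under the assumptions of Lemma~\ref{l:pair}, no algorithm succeeds with $e^k$
evaluations. If $k=n$, none succeeds with any number of evaluations.
\end{lemma}

\begin{proof}
For $f=f_0\pm g_u$, let an evaluation return the exact data of $f_0$ where
\eqref{band} holds, and those of $f$ elsewhere. This satisfies AS.4. Draw $u$
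uniformly, and run the algorithm on $f_0$ with exact data. Its queries are then
independent of $u$. Each violates \eqref{band} with probability at most
$2e^{-8(n-2)\kappa^2}\le2e^{-4k}$, by the bound $e^{-(n-2)t^2/2}$ on the measure of
the cap $\{\ip uy\ge t\|y\|\}$ \cite[Lemma~2.2]{Ball}. Thus, except with probability
$2e^{-3k}<0.1$, the runs on $f_0+g_u$ and $f_0-g_u$ both coincide with this run. At
most one of them then succeeds, by Lemma~\ref{l:pair}. The success probability,
averaged over $u$ and the sign, is therefore at most $0.55$. If $k=n$,
\eqref{band} holds everywhere and the number of queries is irrelevant.
\end{proof}

\subsection{Hiding negative curvature everywhere}

In the exceptional case, the gradient tolerance is too loose to keep the output
near one perturbation. We use instead a random function for which any given point
is likely to have hidden negative curvature.

\begin{lemma}\label{l:field}
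Let $q=2$. There is $C_2$ such that the conclusions of Lemma~\ref{l:exp} hold
whenever $\tau_2\ge C_2\,\epsilon_2\log n$.
\end{lemma}

\begin{proof}
With independent standard normal variables $\xi_I$, let
\[
G(x)=\sum_{I\subseteq\{1,\dots,n\}}\xi_I\prod_{l\in I}\sin x_l\prod_{l\notin I}\cos x_l .
\]
Its covariance is $\prod_l\cos(x_l-x_l')=\E\cos\ip\varsigma{x-x'}$, where
$\varsigma$ is uniform on $\{\pm1\}^n$. Hence $G(x)\sim N(0,1)$ and
$\nabla G(x)\sim N(0,I)$. For a unit vector $v$ and $i\le p+1$, the variable
$\nabla^iG(x)[v]^i$ is centered Gaussian with variance
$\E\ip\varsigma v^{2i}\le C$, by Khintchine's inequality.

Differentiating $G$ in $x_l$ amounts to shifting $x_l$ by $\pi/2$. Thus $\nabla^iG$
is Lipschitz for the $\ell_1$ norm with constant $\sup\|\nabla^iG\|$. This
supremum is therefore at most twice the maximum over a grid of the torus with
spacing at most $1/n$, and such a grid needs at most $(7n)^n$ points. A union bound
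over the grid and over $\calV$ shows that, with probability at least $0.99$,
\begin{equation}\label{sup}
\sup_x\|\nabla^iG(x)\|\le C\sqrt{n\log n}\qquad(i=0,\dots,p+1).
\end{equation}

Let $\rho=\rho_2(\tau_2)$, $a=c_2\tau_2/\log n$ and
\[
f(x)=-\frac{a\rho^2}{n}\,G(x/\rho)^2 .
\]
Under \eqref{sup}, $\|\nabla^mf\|\le Cc_2\tau_2\rho^{2-m}$ for $m\le p+1$. For small
$c_2$, Lemma~\ref{l:rho}(i) then gives $f\in\calF_p$ and $\|\nabla^mf\|\le\vt_m$ for
$m\ge2$. If $k=n$, it gives this last bound for $m=0,1$ as well. For general $k$,
at points where $|G(x/\rho)|\le4\sqrt k$,
\[
|f(x)|\le16a(\kappa\rho)^2\le\vt_0,\qquad
\|\nabla f(x)\|\le Cc_2\tau_2\kappa\rho\le\vt_1 .
\]
Let evaluations return zeros wherever AS.4 allows it, and exact data elsewhere.

Run the algorithm on the zero function with exact data, so that its queries and
its output $\hat x$ are independent of $G$. If there are at most $e^k$ queries, they
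all satisfy $|G(x/\rho)|\le4\sqrt k$ except with probability
$e^ke^{-8k}\le e^{-7}$. In that case, or always if $k=n$, the run on an $f$
satisfying \eqref{sup} is the same. For large $n_0$ we have $|G|\le3$ and
$\|\nabla G\|^2\ge3n/4$ at $\hat x/\rho$ with probability at least $0.99$. For
$v=\nabla G/\|\nabla G\|$ at that point, \eqref{sup} then gives
\[
\nabla^2f(\hat x)[v]^2=-\frac{2a}n\Big(\|\nabla G\|^2+G\,\nabla^2G[v]^2\Big)
\le-\frac{2a}n\Big(\frac{3n}4-C\sqrt{n\log n}\Big)\le-a .
\]
If $C_2>1/c_2$, then $a>\epsilon_2$ and \eqref{low} shows that \eqref{opt} fails for
every $\delta$. So, with probability above $0.97$, \eqref{sup} holds and the
algorithm fails. Some realization satisfying \eqref{sup} therefore defeats it.
\end{proof}

\subsection{Fewer evaluations than variables}

\begin{lemma}\label{l:lin}
There is $C_3$ such that, if $\vt_1\ge C_3\eta_1$, no algorithm succeeds with
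$N\le n/4-2$ evaluations, even if $\vt_0=0$.
\end{lemma}

\begin{proof}
Let $f=f_0+g_u$, with $u$ uniform and $g_u$ as in \eqref{gu} but with $j=1$,
$\rho=1$ and $a=c\vt_1$. For small $c$, we have $f\in\calF_p$ and
$\|\nabla g_u\|\le c_0/2$, and an evaluation may return the exact value of $f$ with
the derivatives of $f_0$. It then reveals at most $\ip uy$.

Orthonormalize the $y$-parts of the queries and of the output as they appear,
adding directions if necessary to obtain $N+1$ vectors, with span $V$. Given its
previous coordinates in this basis, the remaining part of $u$ is rotationally
invariant. Hence the projection $P_Vu$ satisfies
$\E\|P_Vu\|^2=(N+1)/(n-2)\le\frac14$, and $\|P_Vu\|^2<\frac34$ with probability at
least $2/3$. We show that the output $(x,\delta)$ then violates \eqref{opt}.

Suppose not. For large $C_3$ we have $\epsilon_1<c_0/2$, so $r=\|y\|<1$. Let
$\omega=\|\nabla_yf(x)\|\le\epsilon_1$. Since $\nabla_yf_0(x)\in V$, we have
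$\omega\ge a/2$ and $c_0r^p\le\omega+a\le3\omega$. If $q\le2$, the first of these
bounds contradicts $\omega\le\epsilon_1$. If $q\ge3$, then $\delta\le C\epsilon$ by
Lemma~\ref{l:rad}, so $\delta\omega^{-1/q}$ is small for large $C_3$. By
\eqref{bowl}, the displacement of length $\delta$ along $-\nabla_yf(x)$ has
\[
\DT_{f,q}\ge\omega\delta-C\sum_{i=2}^qr^{p+1-i}\delta^i
\ge\omega\delta\Big(1-C\sum_{i=2}^q(\delta\omega^{-1/q})^{i-1}\Big)\ge\tfrac12\omega\delta .
\]
Thus $a/2\le\omega\le2\epsilon\delta^{q-1}\le C\eta_1$, which is false for large
$C_3$.
\end{proof}

\subsection{Attainable optimality and its price}

We may now collect our results.

\begin{theorem}\label{th:main}
Suppose that AS.1--AS.5 hold, and let $\eta_j$ and $\tau_j(k)$ be given by
\eqref{eta} and \eqref{tau}. There are $c$, $C$ and $n_0$, depending only on $p$,
such that the following holds for all $n\ge n_0$ and $k\in\{1,\dots,n\}$.
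\begin{itemize}
\item[(i)] If $\tau_j(k)\le c\eta_j$ for all $j\le q$, the \al{TR$q$R} algorithm
  succeeds with $Ce^k(n/\epsilon_1)^C$ evaluations.
\item[(ii)] If $\tau_j(k)\ge C\eta_j$ for some $j\le q$, no algorithm succeeds with
  $e^k$ evaluations, nor with any number of evaluations if $k=n$. When $j=q=2$ and
  $\epsilon_1>\epsilon_2^{p/(p-1)}$, the hypothesis is replaced by
  $\tau_2(k)\ge C\eta_2\log n$.
\item[(iii)] If $\vt_j\le c\eta_j$ for all $j\le q$, then $C\epsilon_1^{-(q+1)}$
  evaluations suffice. If $\vt_1\ge C\eta_1$, more than $n/4-2$ are necessary.
  Neither statement depends on $\vt_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{l:up}, part (ii) combines Lemmas~\ref{l:exp} and
\ref{l:field}, and part (iii) combines Lemmas~\ref{l:up} and \ref{l:lin}.
\end{proof}

Let us specialize this theorem to two noise levels $\vt_f$ and $\vt_d$. The terms
of \eqref{tau} with $\ell\ge1$ are then at least $\vt_d$, and
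\begin{equation}\label{two}
\tau_j=\min\Big[\vt_d,\ (\kappa^{-j}\vt_f)^{1-\frac jp}\,\vt_d^{\frac jp},\
(\kappa^{-j}\vt_f)^{1-\frac j{p+1}}\Big].
\end{equation}
For $p=q$ and equal tolerances, the threshold that replaces \eqref{bgmt} is
\[
\epsilon^*(k)=\begin{cases}
\min\big[\vt_d,\ (n/k)^{1/4}\vt_f^{1/2}\big]&\text{if }q=1,\\[1mm]
\min\big[\vt_d,\ (n/k)^{1/3}\vt_f^{1/3}\big]&\text{if }q=2,\\[1mm]
\max_{j\le q}\tau_j^{1/(q+1-j)}&\text{if }q\ge3,
\end{cases}
\]
up to a constant factor, or a factor $\log n$ if $q=2$. Several consequences
follow.

First, the term in $\vt_f$ in \eqref{bgmt} is never an obstacle by itself, since
$\epsilon^*(k)\le\vt_d^{1/q}$. In contrast, for $q\ge3$ the term $\vt_d^{1/q}$ marks
the end of dimension-independent complexity. If $\vt_f\ge\vt_d$, no budget improves
on it by more than a constant.

Second, data of different degrees reinforce each other, through the middle term
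of \eqref{two}. With $p=2$, $\vt_f=10^{-16}$, $\vt_d=10^{-8}$ and $n/k=10^4$, and
ignoring constants, the gradient norm can be reduced to $10^{-8}$ using gradients
and to $5\cdot10^{-10}$ using values. Values and Hessians together bring it to
$10^{-11}$.

Third, the theorem describes all budgets between polynomial and exponential. The
setting of \cite{JLGJ} corresponds to $p=q=2$, $\vt_1=\vt_2=1$ and tolerances
$(\epsilon,\sqrt\epsilon)$, which is not exceptional. For $\epsilon\le c$ and
$\vt_0\le c\epsilon^{3/2}$, the logarithm of the complexity is then of order
$n\vt_0/\epsilon^{3/2}$, up to an additive $\calO(\log(n/\epsilon))$. The two
thresholds of that paper are the ends of this range.

\section{The Impact of Forgoing Randomization}\label{s:det}

We finally consider deterministic algorithms, for first-order optimality from
noisy values and gradients. Thus $q=1$, $p$ is arbitrary, and
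$\vt_2=\dots=\vt_p=1$. In this case
$\tau_1=\min[\vt_1,(\vt_0/\kappa)^{p/(p+1)}]$, and we define
\begin{equation}\label{taud}
\tau^{\det}(k)=\min\Big[\vt_1,\ (\vt_0/\kappa)^{\frac p{p+1}}A^{\frac1{p+1}}\Big],
\qquad A=\max\Big[1,\sqrt{n/k^p}\Big].
\end{equation}

\subsection{Replacing the Gaussian by a short walk}

We replace the Gaussian sample by all the outcomes of a $k$-step walk along the
coordinate axes, and vary one step at a time, as in Lindeberg's method. Sparse
vectors play a similar role in the approximation theory of smooth functions on
Hilbert space \cite{NS}.

\begin{lemma}\label{l:walk}
For every $x$ and $\rho>0$, a deterministic rule using at most $p((2p+1)n)^k$
evaluations returns $D$ with
$\|D-\nabla f(x)\|\le C\big(\vt_0/(\kappa\rho)+A\rho^p\big)$.
\end{lemma}

\begin{proof}
Take $x=0$ and $\theta=\rho/\sqrt k$. Evaluate at all points $t\theta y$, where
$t\in\{1,\dots,p\}$ and $y$ is a sum of $k$ vectors $se_i$ with
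$s\in\{-p,\dots,p\}$. Return the gradient at zero of any function that satisfies
AS.1 and AS.2 and matches the observed values within $\vt_0$. Its difference $g$
from $f$ has $|g|\le2\vt_0$ at these points, and $\nabla^pg$ has Lipschitz constant
two. We must bound $\nabla g(0)[v]$ for a unit vector $v$.

Choose numbers $b_{-p},\dots,b_p$ such that $\sum_sb_ss^l$ equals one for $l=1$ and
zero for the other $l\in\{0,\dots,p\}$. Since $\|v\|_1\le\sqrt n$,
\[
\pi_\lambda(i,s)=\frac{|v_i|}{(2p+1)\|v\|_1}+\frac{\lambda v_ib_s}{\sqrt n}
\]
is a probability distribution for $0\le\lambda\le\lambda_0$, where
$\lambda_0\in(0,1]$ depends only on $p$. Under it, the step $se_i$ has mean
$\lambda v/\sqrt n$. Let $X$ and $X'$ be $\theta$ times the sum of $k$ and of $k-1$
independent steps. Then $\|\E X'\|\le\rho$, and the Marcinkiewicz--Zygmund
inequality in Hilbert space gives $\E\|X'\|^p\le C\rho^p$. Differentiating the
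product measure, and using Taylor's formula and $k\theta/\sqrt n=\kappa\rho$, we
obtain
\[
\frac d{d\lambda}\E g(tX)=\frac k{\sqrt n}\,\E\sum_{i,s}v_ib_s\,g(tX'+ts\theta e_i)
=t\kappa\rho\,\Big(\E\nabla g(tX')[v]+\calO(\sqrt n\,\theta^p)\Big).
\]
The weights of \eqref{peano} for $(a,b)=(0,p)$ satisfy
$\sum_tw_t\nabla g(tX')=\nabla g(0)+\calO(\|X'\|^p)$. Since
$\sqrt n\,\theta^p\le A\rho^p$, the function
$\Theta(\lambda)=\sum_tw_tt^{-1}\E g(tX)$ satisfies
\[
|\Theta(\lambda)|\le C\vt_0,\qquad
\Theta'(\lambda)=\kappa\rho\,\big(\nabla g(0)[v]+\calO(A\rho^p)\big).
\]
Integrating over $[0,\lambda_0]$ completes the proof.
\end{proof}

\subsection{Fitting a function to the queries}

Against a deterministic method, the function may be chosen after the queries. We
use a regularization of Lasry--Lions type \cite{LL}, followed by Gaussian
smoothing.

\begin{lemma}\label{l:fit}
There is $\kappa_0>0$, depending only on $p$, with the following property. If $A>1$,
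$\kappa\le\kappa_0$ and $\tau^{\det}(k)>0$, then for every nonempty set $S$ of at
most $e^k+1$ points there is $f\in\calF_p$ such that
\[
|f(x)|\le\vt_0\quad\text{and}\quad c\,\tau^{\det}(k)\le\|\nabla f(x)\|\le\vt_1
\qquad(x\in S).
\]
\end{lemma}

\begin{proof}
The set $S$ has at most $e^{2k}$ pairs. Since $2e^{2k}e^{-9k/2}<1$, the bound on
spherical caps provides a unit vector $u$ with
$|\ip u{s-s'}|\le3\kappa\|s-s'\|$ for all $s,s'\in S$. Set
\[
a=\tau^{\det}(k),\qquad r=(a/A)^{1/p},\qquad\mu=a\kappa/r,\qquad\sigma=r/\sqrt k .
\]
Then $a,r,\sigma\le1$ and $\mu=\sigma^{p-1}$, and \eqref{taud} gives
$\mu r^2=a\kappa r\le\vt_0$. For a probability distribution $\pi$ on $S$ with mean
$\bar s$, let
\[
Q(x,\pi)=\frac\mu2\E_\pi\|x-s\|^2-\frac\mu4\E_\pi\|s-\bar s\|^2+a\ip u{x-\bar s}.
\]
With $Z\sim N(0,I)$, define
\[
\Psi(x)=\min_\pi Q(x,\pi),\qquad F(x)=\E\Psi(x+\sigma Z)-\tfrac12\mu n\sigma^2 .
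\]

We first derive global bounds. The function $Q$ is the sum of
$\frac\mu2\|x\|^2+a\ip ux-\mu\ip x{\bar s}+\frac\mu4\|\bar s\|^2$ and of a linear
function of $\pi$. Hence $\frac\mu2\|x\|^2+a\ip ux-\Psi(x)$ is the conjugate,
evaluated at $\mu x$, of a $\frac\mu2$-strongly convex function of $\bar s$. It is
thus convex with $2\mu$-Lipschitz gradient. It follows that $\nabla\Psi$ is
$\mu$-Lipschitz, and that $\nabla\Psi(x)=\mu(x-\bar s)+au$ for the optimal $\bar s$.
Differentiating the Gaussian density along a fixed direction gives
\[
\|\nabla^2F\|\le\mu,\qquad\|\nabla^mF\|\le C\mu\sigma^{2-m}\le C\quad(2\le m\le p+1).
\]
Moreover $Q\ge\E_\pi[\frac\mu4\|x-s\|^2+a\ip u{x-s}]\ge-a^2/\mu$ and
$\mu n\sigma^2=a^2/\mu$, so that $F\ge-\frac32a^2/\mu$. Wherever $F\le2$, we
therefore have $\|\nabla F\|^2\le2\mu(F-\inf F)\le7$.

Now consider a point of $S$, which we translate to the origin. Let $M$ be the
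largest value of $|\ip Zs|/\|s\|$ over $s\in S\setminus\{0\}$ (zero if there is no
such $s$), and let $b=\sigma M+3r$. Then $\E M^2\le Ck$, and so $\E b^2\le Cr^2$.
With $d^2=\E_\pi\|s\|^2$, the choice of $u$ gives
\[
Q(\sigma Z,\pi)-\tfrac12\mu\sigma^2\|Z\|^2-a\sigma\ip uZ\ \ge\ \tfrac14\mu d^2-\mu bd .
\]
The left-hand side vanishes when $\pi$ is concentrated at the origin. Its minimum
thus lies in $[-\mu b^2,0]$, and the minimizer has $\|\bar s\|\le d\le4b$. Taking
expectations, we find that at every point of $S$
\[
|F|\le C\mu r^2\le C\min[\vt_0,\kappa],\qquad\|\nabla F-au\|\le C\mu r=Ca\kappa .
\]
For small $\kappa_0$, this gives $|F|<1$ and $a/2\le\|\nabla F\|\le2a$ on $S$.

Finally, let $\psi$ be smooth, equal to the identity on $[-1,1]$, and with $\psi'=0$
outside $[-2,2]$. The global bounds show that $\psi\circ F$ and its first $p+1$
derivatives are bounded by $C$. A small constant multiple of $\psi\circ F$ has all
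the required properties.
\end{proof}

\begin{theorem}\label{th:det}
Suppose that AS.1--AS.4 hold with $q=1$ and $\vt_2=\dots=\vt_p=1$. There are $c$,
$C$ and $n_0$, depending only on $p$, such that the following holds for all
$n\ge n_0$ and $k\in\{1,\dots,n\}$.
\begin{itemize}
\item[(i)] If $\epsilon_1\ge C\tau^{\det}(k)$, a deterministic algorithm succeeds
  with $(Cn)^k\epsilon_1^{-2}$ evaluations.
\item[(ii)] If $\epsilon_1\le c\,\tau^{\det}(k)$, no deterministic algorithm
  succeeds with $e^k$ evaluations.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), either $\vt_1\le\epsilon_1/16$, or Lemma~\ref{l:walk} with
$\rho=(c\epsilon_1/A)^{1/p}$ gives gradients with error at most $\epsilon_1/16$. We
use these gradients in Step~1 of \al{TR$q$R}. Every iteration is then accurate, and
the proof of Lemma~\ref{l:up} shows that the algorithm stops at a point satisfying
\eqref{opt} after at most $512\epsilon_1^{-2}$ steps.

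Consider (ii). If $A=1$ or $\kappa>\kappa_0$, then $A\le C$, because $A\le1/\kappa$.
Hence $\tau^{\det}(k)\le C\tau_1(k)$ and Theorem~\ref{th:main}(ii) applies.
Otherwise, let $S$ consist of the queries and the output of the algorithm when all
answers are zero. These answers are admissible on $S$ for the function of
Lemma~\ref{l:fit}, whose gradient at the output has norm larger than $\epsilon_1$.
\end{proof}

For budgets polynomial in $n$, and when the noisy gradients are too poor to help,
the attainable gradient norm is thus $n^{1/2}\vt_0^{p/(p+1)}$ for deterministic
methods and $n^{p/(2p+2)}\vt_0^{p/(p+1)}$ for randomized ones, up to logarithms.
The first is the level of coordinate finite differences (see \cite{BCCS} for
$p\le2$). The ratio $A^{1/(p+1)}$ between the two levels decreases with the budget
and equals one from $k=n^{1/p}$ on. When $p\ge2$, enumeration therefore catches up
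with randomization long before the budget is exponential in $n$.

\section{Conclusions and Perspectives}\label{s:con}

Under AS.1--AS.5, we have characterized the optimality that randomized algorithms
can attain in the presence of intrinsic noise, as a function of the noise levels,
the dimension and the budget. We have also obtained the deterministic counterpart
for first-order optimality from values and gradients.

Some gaps remain. We do not know whether the factor $\log n$ in the exceptional
case of Theorem~\ref{th:main}(ii) is necessary, nor whether $(Cn)^k$ can be
replaced by $ne^{Ck}$ in Theorem~\ref{th:det}(i) for every $p$. We have not tried
to optimize the polynomial factor in Theorem~\ref{th:main}(i). It would also be
useful to know which of these accuracies remain attainable when arithmetic work is
counted, particularly for $q\ge3$, and when the noise levels are unknown.

\end{document}
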